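# How Many Moments Are Needed to Detect Sparse and Faint Differences Between Two Covariance Matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Guo and Qiu (2019) detect $q^{1-\beta}$ differences of order $\sqrt{\log(p)/n}$ among the $q=p(p+1)/2$ entries of two covariance matrices. Their variables are sub-Gaussian and geometrically mixing in an unknown order. We keep the mixing condition and determine how far the tail condition can be relaxed. Let $1/2<\beta<1$, let the sample sizes be comparable, and let $(\log n)^3\le\log p\le n^{\varpi}$ for some $\varpi<1$. Under bounded moments of order $\nu>2$, the rate $\sqrt{\log(p)/n}$ is attainable if and only if

$$\nu\ \ge\ \min\Big\{4,\ \frac{2}{1-\sqrt{\beta-1/2}}\Big\}.$$

For $2<\nu<4$ we find the exponent of the minimax rate, which has three phases. On an explicit interval of $\beta$ we also find the exact constant. The lower bounds need no growth condition beyond $\log p=o(n)$.

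## 1. Introduction

Covariance matrices of two populations are routinely compared in genomics and finance. In both fields the dimension is large, the differences may be few and small, and the data often have heavy tails. It is therefore useful to know which tail conditions the detection of such differences requires.

Li and Chen (2012) and Cai, Liu and Xia (2013) developed tests of $\ell_2$ type and of maximum type. Chen, Guo and Qiu (2019), abbreviated CGQ, studied the rare and faint regime of Ingster (1997) and Donoho and Jin (2004). They derived the detection boundary of a multi-level thresholding test, and proved that its rate $\sqrt{\log(p)/n}$ is optimal on part of the sparse range. Chen, Qiu and Zhang (2023) obtained sharp constants for the one-sample problem. These works all assume at least four moments.

With $2<\nu<4$ moments, a product of two variables can have infinite variance. Robust estimators then have entrywise error of order $(\log p/n)^{1-2/\nu}$; see Bubeck et al. (2013), Devroye et al. (2016) and Avella-Medina et al. (2018). Null distributions of correlation statistics under such tails were studied by Heiny and Parolya (2021) and Chen, Pan and Wang (2026). Comminges et al. (2021) and Li et al. (2023) obtained minimax rates for sparse means with heavy-tailed noise. We know of no minimax result for rare and faint covariance differences with fewer than four moments.

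The estimation rate suggests that four moments are necessary. We show that this is true only for $\beta\ge3/4$. Put $c=1-2/\nu$ for $2<\nu<4$. Under the mixing and growth conditions in the abstract, the smallest detectable difference is $(\log p/n)^{d+o(1)}$, where

$$d=\begin{cases}1/2, & 1/2<\beta\le 1/2+c^2,\\[2pt] c+\dfrac{c-(2\beta-1)}{2c}, & 1/2+c^2<\beta\le 1-1/\nu,\\[6pt] c, & 1-1/\nu<\beta<1.\end{cases}\tag{1.1}$$

With three moments, for example, the Gaussian rate survives up to $\beta=11/18$. The exponent then falls linearly and reaches $1/3$ at $\beta=2/3$.

The phases arise because mixing creates two kinds of entries. About $p^2$ pairs of variables are nearly independent, and their products behave as if they had finite variance. About $p$ pairs, at unknown positions, can be dependent and have heavier products. Consider a signal produced by simultaneous outliers in two variables. A few such coincidences can be hidden among the pairs of the first kind. Many coincidences can be hidden only among dependent but uncorrelated pairs, which the composite null permits. Our lower bound uses both hiding places at once, and builds the null prior by analytic extrapolation. A two-stage test attains the resulting exponent.

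Section 2 gives the setting. Sections 3 and 4 construct the test. Section 5 states its power and the lower bounds, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2. Preliminary

Let $\mathbf X_1,\dots,\mathbf X_{n_1}$ and $\mathbf Y_1,\dots,\mathbf Y_{n_2}$ be independent i.i.d. samples from laws $F_1$ and $F_2$ on $\mathbb R^p$. The means $\mu_g$ and covariance matrices $\Sigma_g$, $g=1,2$, are unknown. For a pair $e=(i,j)$ with $i\le j$, let $\sigma_{ge}$ be the corresponding entry of $\Sigma_g$, and let $\delta_e=\sigma_{1e}-\sigma_{2e}$. For $\beta\in(1/2,1)$ put

$$n=\frac{n_1n_2}{n_1+n_2},\qquad N=\frac n{\log p},\qquad q=\frac{p(p+1)}2,\qquad m=\lfloor q^{1-\beta}\rfloor .$$

Fix $\nu>2$, $K\ge3$ and $\gamma\in(0,1)$.

**Assumption 1.** $n,p\to\infty$, $\log p=o(n)$ and $n_1/(n_1+n_2)\to\kappa\in(0,1)$.

**Assumption 1A.** Assumption 1 holds, and $(\log n)^3\le\log p\le n^\varpi$ for a fixed $\varpi<1$.

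**Assumption 2.** Under $F_1$ and $F_2$, each coordinate has variance at most 1 and $\nu$th absolute central moment at most $K$.

**Assumption 3.** After one unknown permutation of the coordinates, the absolute regularity ($\beta$-mixing) coefficients of both coordinate sequences satisfy $\zeta(h)\le K\gamma^{h-1}$ for $h\ge1$.

Assumption 3 is the mixing condition of CGQ. Assumption 1A contains their exponential regime, $\log p\asymp n^\varpi$ with $\varpi<1/5$. Assumption 2 replaces sub-Gaussianity, and their nondegeneracy conditions are not imposed.

Among pairs $(F_1,F_2)$ satisfying Assumptions 2 and 3, let $\mathcal P_0$ consist of those with $\Sigma_1=\Sigma_2$. As in CGQ, this allows $F_1\ne F_2$. Let $\mathcal P_1(\beta,\delta)$ consist of those with $|\delta_e|\ge\delta$ for at least $m$ pairs $e$. The minimax risk is

$$\mathrm{Risk}(\beta,\delta)=\inf_{\varphi}\Big\{\sup_{\mathcal P_0}E\varphi+\sup_{\mathcal P_1(\beta,\delta)}E(1-\varphi)\Big\},$$

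where $\varphi$ ranges over all tests. It is nonincreasing in $\delta$.

Unless stated otherwise, $2<\nu<4$, and we write

$$a=\nu/2,\qquad c=1-1/a\in(0,1/2),\qquad b=2\beta-1 .$$

Thus $m\asymp p^{1-b}$. The letter $C$ denotes constants depending only on the fixed parameters. All bounds are meant for large $n$ and are uniform over the classes.

Under Assumption 1A, choose an integer $D\asymp\log p$ with $(n_1+n_2)K\gamma^{D-1}\le p^{-10/c}$. Call a pair *near* if its indices are within $2D$ of each other in the hidden order, and *far* otherwise. A set $S$ of pairs splits accordingly into $S^{\rm near}$ and $S^{\rm far}$. This distinction is used only in the analysis.

## 3. Screening statistics for covariance matrices

Divide each sample into three parts. The first four observations are reserved for Section 4. The next $\lceil n/\log n\rceil$ form a pilot sample. The remaining $n_g'$ form the screening sample, and we put $n'=n_1'n_2'/(n_1'+n_2')$.

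Estimate each mean from the pilot sample by the median of $\lceil24\log p\rceil$ group means. By fact (F2) in the Appendix, the event

$$\mathcal E=\{\max_{g,i}|\hat\mu_{gi}-\mu_{gi}|\le N^{-1/3}\}$$

has probability tending to one under Assumption 1A. For each screening observation form the product $W_{1e}=(X_i-\hat\mu_{1i})(X_j-\hat\mu_{1j})$, and define $W_{2e}$ likewise. Put

$$B_0=N^{1/4+1/(2\nu)},\qquad \tau=1/\log n .$$

We use two families of random sets of pairs, called screens. Each screen $S$ comes with two deterministic numbers $\Phi_S$ and $M_S$.

*Thresholding screens.* Let $\check W_{ge}=W_{ge}\mathbb I(|W_{ge}|\le B_0)$. Let $\hat\delta_e$ be the difference between the sample means of $\check W_{1e}$ and $\check W_{2e}$. Let $\hat v_e$ be the plug-in estimate of

$$v_e=n'\{\operatorname{var}(\check W_{1e})/n_1'+\operatorname{var}(\check W_{2e})/n_2'\},$$

and put $\bar v_e=\min(1,\hat v_e+\tau)$. For $s\in\{\tau,2\tau,\dots\}\cap(0,1]$, define

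$$S(s)=\{e:\ n'\hat\delta_e^2>2s\,\bar v_e\log q\},\qquad \Phi_S=q^{1-s+\tau},\qquad M_S=p .$$

This is a truncated version of the selection rule of CGQ.

*Coincidence screens.* Let $\mathcal B=\{B_0,2B_0,4B_0,\dots\}\cap[B_0,n^{1/(a-1)}]$. For $g=1,2$, $B\in\mathcal B$ and integers $1\le l\le n$, define

$$S_g(l,B)=\{e:\ |W_{ge}|>B\text{ for at least } l \text{ screening observations}\},$$

$$\Phi_S=p^2\big(12K^2n_gB^{-\nu}/l\big)^l,\qquad M_S=p\min\big(1,\,6Kn_gB^{-a}/l\big)^l .$$

These screens retain signals that truncation would erase.

**Proposition 1.** *Under Assumptions 1A, 2 and 3, conditionally on any pilot sample in $\mathcal E$, every screen satisfies*

$$E|S^{\rm far}|\le C(\Phi_S+1),\qquad E|S^{\rm near}|\le CDM_S .$$

## 4. Two-stage multi-level test

A large screen is not evidence against the null, since truncation can create differences between equal covariances. We therefore check each screen with an unbiased statistic. Put

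$$V_e=\tfrac12(X_{1i}-X_{2i})(X_{1j}-X_{2j})-\tfrac12(Y_{1i}-Y_{2i})(Y_{1j}-Y_{2j}).$$

Define $V_e'$ in the same way from observations 3 and 4, and let $U(S)=\sum_{e\in S}V_eV_e'$.

**Proposition 2.** *Under Assumptions 1A, 2 and 3, every deterministic set $S$ satisfies*

$$E\Big|U(S)-\sum_{e\in S}\delta_e^2\Big|\le CD^2\big(|S^{\rm far}|^{1/2}+|S^{\rm near}|^{1/a}+1\big).$$

Let $h_S=\Phi_S^{1/2}+M_S^{1/a}+1$. The test rejects if

$$U(S)>n^6h_S\quad\text{for some screen } S.\tag{4.1}$$

It uses $\nu$ and $K$, but not $\beta$, $\delta$, $\gamma$ or the hidden order. Four observations suffice for the second stage because powers of $n$ are negligible against powers of $p$.

**Theorem 1.** *Under Assumption 1A, the size of test (4.1) over $\mathcal P_0$ tends to zero.*

Selecting on one subsample and aggregating on another is a standard device. Li et al. (2023) use it for heavy-tailed means, where they also meet the noise level $p^{2/\nu}$ of quadratic statistics.

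## 5. Power and detection boundary

For $\beta<1-1/\nu=(1+c)/2$, define

$$\rho_\nu(\beta)=\begin{cases}\beta-1/2,&\beta\le1/2+c/4,\\ \big(\sqrt c-\sqrt{(1+c)/2-\beta}\,\big)^2,&\beta>1/2+c/4 .\end{cases}$$

Recall the exponent $d$ in (1.1).

**Theorem 2.** *Under Assumption 1A, the power of test (4.1) tends to one uniformly over $\mathcal P_1(\beta,\delta)$ in each of these cases:*

*(i) $\beta\le1/2+c^2$ and $\delta=\sqrt{2r\log(q)/n}$, with fixed $r>\rho_\nu(\beta)$;*

*(ii) $1/2+c^2<\beta<1-1/\nu$ and $\delta=C_0(N\log n)^{-d}$, with $C_0$ a sufficiently large constant.*

The remaining range is covered by a standard consequence of robust mean estimation.

**Proposition 3.** *Under Assumption 1, for every $\nu>2$ and $\beta\in(1/2,1)$, there is $C_0$ such that $\mathrm{Risk}(\beta,C_0N^{-\min(1-2/\nu,\,1/2)})\to0$.*

Our main result shows that these exponents cannot be improved.

**Theorem 3.** *Under Assumption 1, $\mathrm{Risk}(\beta,\delta)\to1$ in each of these cases:*

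*(i) $\beta\in(1/2,1)$ and $\delta=\sqrt{2r\log(q)/n}$, with fixed $0<r<\beta-1/2$;*

*(ii) $1/2+c^2<\beta\le1-1/\nu$ and $\delta=N^{-d-\epsilon}$, with any fixed $\epsilon>0$;*

*(iii) $1-1/\nu<\beta<1$ and $\delta=c_0N^{-c}$, with $c_0>0$ a sufficiently small constant.*

In the proof, all null covariance matrices equal the identity. Each alternative has exactly $m$ nonzero differences, all positive and equal. Part (i) uses only Gaussian laws. It is a two-sample counterpart of the bound of Chen, Qiu and Zhang (2023), and is included to complete the picture. Parts (ii) and (iii) contain the new construction.

**Corollary 1.** *Suppose Assumption 1A holds and $\beta\in(1/2,1)$.*

*(i) For $\nu>2$, there is a constant $C_0$ with $\mathrm{Risk}(\beta,C_0\sqrt{\log(p)/n})\to0$ if and only if $\nu\ge\min\{4,\,2/(1-\sqrt{\beta-1/2})\}$.*

*(ii) Let $2<\nu<4$, $\beta\le1/2+\min(c^2,c/4)$ and $\delta=\sqrt{2r\log(q)/n}$. The risk tends to zero if $r>\beta-1/2$, and to one if $r<\beta-1/2$.*

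Indeed, for $\nu<4$ the condition in (i) is equivalent to $\beta\le1/2+c^2$, and $d<1/2$ when it fails. Proposition 3 covers $\nu\ge4$. Part (ii) combines Theorems 2(i) and 3(i).

Part (ii) also improves the constant of CGQ. For Gaussian laws whose covariances approach the identity entrywise, our $r$ agrees asymptotically with their standardized signal strength. In the exponential regime, their test has boundary $(2-\sqrt{6-8\beta})^2/8$ for $\beta<5/8$, which exceeds $\beta-1/2$. For every such $\beta$, part (ii) attains $\beta-1/2$ with some $\nu<4$.

## 6. Discussion

CGQ point to the composite null as an obstacle to tight lower bounds. Here it is the source of the lower bound. The proof of Theorem 3(ii) and (iii) uses null laws with equal covariances and different tails. It does not apply to the narrower hypothesis $F_1=F_2$.

Three questions remain open. First, in the middle phase, including its right endpoint, the bounds agree only up to a factor $N^{o(1)}$. Second, in the outer phases the order is exact, but the constant is determined only in the range of Corollary 1(ii). Third, when $p$ is polynomial in $n$, Theorem 3 and Proposition 3 settle the third phase, but we have not proved matching upper bounds in the first two.

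Test (4.1) is designed to prove attainability. Its critical value is very conservative, and we make no claim about its finite-sample performance.

## 7. Appendix

Variables are indexed in the hidden order. A *column* consists of the observations of one variable in both samples. We use the inequalities of Bernstein and Hoeffding, and four further facts.

**(F1)** For independent centered $Z_k$ and $1\le a\le2$, we have $E|\sum Z_k|^a\le2\sum E|Z_k|^a$ (von Bahr and Esseen, 1965).

**(F2)** Take $n_0\gg\log p$ i.i.d. variables with bounded central moment of order $a\in(1,2]$. With probability at least $1-p^{-3}$, the median of $\lceil24\log p\rceil$ group means is within $C(\log p/n_0)^{1-1/a}$ of the mean. This follows from (F1) and Hoeffding's inequality; see Bubeck et al. (2013).

**(F3)** Absolute regularity coefficients are subadditive over independent rows (Bradley, 2005, Theorem 5.1). By Berbee's (1979) lemma, groups of columns lying in intervals at mutual distance at least $D$ can therefore be coupled with independent groups having the same laws. The coupling fails with probability at most $p\cdot p^{-10/c}\le p^{-9/c}$. By Hölder's inequality, a statistic with $L^a$ norm at most $H$ under both laws changes by at most $2Hp^{-9}$ in $L^1$.

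**(F4)** Let $Z$ be a sum of independent centered variables, each bounded by $\epsilon_n\sqrt{\operatorname{var}Z}$. If $x_n\to\infty$ and $x_n\epsilon_n\to0$, then

$$P(Z>x_n\sqrt{\operatorname{var}Z})\ge\exp\{-(1+o(1))x_n^2/2\}.$$

This is Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2).

When studying the screens, we condition on a pilot sample in $\mathcal E$. Then

$$|EW_{ge}-\sigma_{ge}|\le N^{-2/3},\qquad E|W_{ge}|\le2,\qquad E|W_{ge}|^a\le2K.\tag{A.1}$$

If the two columns of $e$ are independent, then also

$$EW_{ge}^2\le(1+N^{-2/3})^2,\qquad E|W_{ge}|^\nu\le4K^2.\tag{A.2}$$

Under Assumption 1A we have $n^{1-\varpi}\le N\le n$, $D\le n$ and $n=p^{o(1)}$.

### Proof of Proposition 1

By (F3), we may treat the two columns of each far pair as independent. This changes $E|S^{\rm far}|$ by $o(1)$. There are at most $CDp$ near pairs.

For a coincidence screen, a union bound gives

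$$P\{e\in S_g(l,B)\}\le\{3n_gP(|W_{ge}|>B)/l\}^l.$$

Markov's inequality with (A.1) and (A.2) proves both claims.

For a thresholding screen, only far pairs need attention. We first bound $\bar v_e$ for an arbitrary pair. Since $E\check W_{ge}^2\le C(1+v_e)$, we have $\operatorname{var}(\check W_{ge}^2)\le CB_0^2(1+v_e)$. Apply Bernstein's inequality to $\check W_{ge}^2$ and Hoeffding's inequality to $\check W_{ge}$. This gives

$$P\{|\hat v_e-v_e|>\tau(1+v_e)/4\}\le C\exp\{-n\tau^2/(CB_0^2)\}\le p^{-3},$$

because $n/B_0^2=N^{c/2}\log p$. Considering $v_e\le2$ and $v_e>2$ separately, we obtain, with probability at least $1-p^{-3}$,

$$\min(1,v_e+\tau/4)\le\bar v_e\le\min(1,v_e+2\tau).\tag{A.3}$$

Now let the two columns be independent, and put $v_*=\min(1,v_e+\tau/4)$. On (A.3), selection requires $|\hat\delta_e|>x$, where $x^2=2sv_*\log(q)/n'$. Note that $\tau N^{-1/2}/C\le x\le CN^{-1/2}$. Since $B_0\ge N^{1/\nu}$, (A.1) and (A.2) give, for some fixed $\epsilon>0$,

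$$|E\hat\delta_e|\le C(N^{-2/3}+B_0^{1-\nu})\le xn^{-\epsilon},\qquad v_e+B_0x\le v_*(1+n^{-\epsilon}).$$

Bernstein's inequality now gives $P(|\hat\delta_e|>x)\le2q^{-s+\tau}$. Summing over pairs finishes the proof. $\square$

### Proof of Proposition 2

The variables $V_e$ and $V_e'$ are independent, with mean $\delta_e$ and bounded $L^a$ norm. Hence $V_eV_e'$ has mean $\delta_e^2$ and bounded $L^a$ norm.

Classify the near pairs by $j-i$ and by $i$ modulo $3D$. There are $O(D^2)$ classes, and within a class the intervals $[i,j]$ are at distance at least $D$. By (F3) and (F1), the centered sum over a class has $L^1$ norm at most $C(|S^{\rm near}|^{1/a}+1)$.

For the far pairs, attach auxiliary independent uniform labels to all integers. Let $I$ consist of the indices $i\in\{1,\dots,p\}$ whose label is the largest in $[i-D,i+D]$. Points of $I$ are more than $D$ apart, and each far pair lies in $I$ with probability exactly $(2D+1)^{-2}$. Therefore

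$$U(S^{\rm far})=(2D+1)^2E_I\sum_{e\in S^{\rm far},\,e\subset I}V_eV_e' .$$

Fix $I$, and use (F3) to make its columns independent. Each summand then has second moment at most 4, and conditional mean zero given either of its columns. Distinct summands are thus orthogonal. It follows that $E|U(S^{\rm far})|\le CD^2(|S^{\rm far}|^{1/2}+1)$. Centering at most doubles this bound. $\square$

### Proof of Theorem 1

The screens are independent of the first four observations. Propositions 1 and 2 and Jensen's inequality give

$$E\Big|U(S)-\sum_{e\in S}\delta_e^2\Big|\le Cn^3h_S.$$

There are at most $n^2$ screens. By Markov's inequality, with probability tending to one,

$$\Big|U(S)-\sum_{e\in S}\delta_e^2\Big|\le n^6h_S\quad\text{for all screens } S.\tag{A.4}$$

This holds under both hypotheses. Under the null it implies acceptance. $\square$

### Proof of Theorem 2

Call $e$ a signal if $|\delta_e|\ge\delta$. In both cases $\delta\ge1/n$, so by (F3) all signals are near pairs.

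*Step 1: a sufficient condition.* It is enough to find a screen $S$ and a set $\mathcal A$ of signals, with $\mathcal A$ and the indices of $S$ determined by the pilot sample, such that

$$E|S\cap\mathcal A|\ge n^{10}h_S.\tag{A.5}$$

By (F3), the selection indicator of a near pair has covariance at most $p^{-9}$ with that of all but $CD^2$ other near pairs. Hence

$$\operatorname{var}|S\cap\mathcal A|\le CD^2E|S\cap\mathcal A|+1.$$

By Chebyshev's inequality, $\sum_{e\in S}\delta_e^2\ge n^8h_S/2$ with probability tending to one. Then (A.4) implies rejection.

Put $b'=\max(b,2c^2)$ and $N_*=N\log n$. In both cases $c^2<b'<c$ and $d=c+(c-b')/(2c)$. For a constant $C_1$ chosen below, call a signal *heavy* if

$$E\{|W_{ge}|\mathbb I(|W_{ge}|>B_0)\}\ge C_1N_*^{-d}\quad\text{for some } g,$$

and *light* otherwise.

*Step 2: at least $m/2$ signals are heavy.* For $B\in\mathcal B$, define $y$, $u$ and $x_B$ by

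$$y=BN_*^{-1/a},\qquad u^c=N_*^{1/2}\min(y^a,y^{a-1}),$$

$$x_B=u^{b'-c}\min(1,1/y)=u^{b'}(N_*B^{-\nu})^{1/2}.\tag{A.6}$$

Since $B_0^a=N^{(a+1)/4}$ and $a>1$, we have $n^{1/C}\le u\le n^C$. In particular, $x_B\to0$ uniformly. Also $u\ge\max(1,y)^a$, because $a-1=ac$. Substitution gives

$$\frac{Bx_B}{N_*}=N_*^{-d}\times\begin{cases}y^{a(b'-c^2)/c},&y\le1,\\ y^{-a(c-b')},&y>1.\end{cases}$$

The terms decay geometrically on both sides of $y=1$, so $\sum_{B}Bx_B/N_*\le CN_*^{-d}$. By (A.1),

$$E\{|W_{ge}|\mathbb I(|W_{ge}|>B_0)\}\le\sum_{B\in\mathcal B}2B\,P(|W_{ge}|>B)+2K/n .$$

Given any constant $A$, we can therefore choose $C_1$ so that each heavy signal satisfies $P(|W_{ge}|>B)\ge Ax_B/N_*$ for some $(g,B)$. One choice of $(g,B)$ works for a set $\mathcal A$ of at least $m/(C\log n)$ signals.

Take $l=\lceil\log p/\log u\rceil$ and $S=S_g(l,B)$. Then

$$p\le u^l\le pu,\qquad n_g/l\asymp N_*,\qquad (\log n)^2/C\le l\le n.$$

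So every fixed power of $n$ is eventually at most $2^l$. Split the screening sample into $l$ groups of size at least $N_*/C$. Requiring one exceedance in each group shows that $P(e\in S)\ge(Ax_B/C)^l$ for $e\in\mathcal A$.

The two expressions in (A.6) give

$$p^{1-b'}x_B^l\ge p(N_*B^{-\nu})^{l/2}\ge C^{-l}\Phi_S^{1/2},$$

$$p^{1-b'}x_B^l\ge u^{-1}p^{1/a}\min(1,1/y)^l\ge\max(C^{-l}M_S^{1/a},\,u^{-2}).$$

Since $m\ge p^{1-b'}/C$, we obtain $mx_B^l\ge C^{-l}h_S$. Thus $E|S\cap\mathcal A|\ge(A/C)^lh_S$, with $C$ independent of $A$. Taking $A=2C$ proves (A.5) and fixes $C_1$.

*Step 3: at least $m/2$ signals are light.* Let $\mathcal A$ be the set of light signals. In case (i), fix $r'$ with $\rho_\nu(\beta)<r'<\min(r,1)$. In case (ii), take $C_0\ge4C_1$ and $r'=1$. By (A.1), each $e\in\mathcal A$ satisfies

$$|E\hat\delta_e|\ge\delta-2C_1N_*^{-d}-2N^{-2/3}\ge\sqrt{2r'\log(q)/n'}.$$

By symmetry, suppose $E\hat\delta_e>0$. On (A.3), the pair belongs to $S(s)$ whenever

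$$\sqrt{n'}(\hat\delta_e-E\hat\delta_e)>\sqrt{2\log q}\,\Big\{\sqrt{s\min(1,v_e+2\tau)}-\sqrt{r'}\Big\}.$$

If $v_e\le r'/2$, this event has probability tending to one by Chebyshev's inequality. Otherwise, the right side divided by $\sqrt{v_e}$ is at most $\{(\sqrt s-\sqrt{r'})_++o(1)\}\sqrt{2\log q}$. Fact (F4) applies because $B_0/\sqrt N\to0$. The failure probability $p^{-3}$ of (A.3) is negligible, so in both situations

$$P\{e\in S(s)\}\ge q^{-(\sqrt s-\sqrt{r'})_+^2-o(1)}.$$

Put $s_*=\min(4\beta-2,c)$. Then $(1+s_*)/2>\beta$ and $\sqrt{\rho_\nu(\beta)}=\sqrt{s_*}-\sqrt{(1+s_*)/2-\beta}$. As $r'>\rho_\nu(\beta)$,

$$1-\beta-(\sqrt{s_*}-\sqrt{r'})_+^2>(1-s_*)/2\ge1/\nu .$$

For the grid point $s$ nearest to $s_*$, we have $h_S=q^{(1-s_*)/2+o(1)}$, because $p^{1/a}\asymp q^{1/\nu}$. This proves (A.5). $\square$

### Proof of Proposition 3

The products $\frac12(X_{2k-1,i}-X_{2k,i})(X_{2k-1,j}-X_{2k,j})$ are i.i.d. over $k$. They have mean $\sigma_{1e}$ and bounded moment of order $\min(\nu/2,2)$. The same holds for the second sample. By (F2) and a union bound, all $\delta_e$ can be estimated within $CN^{-\min(1-2/\nu,\,1/2)}$ with probability tending to one. Reject when some estimate exceeds this bound in absolute value, and take $C_0=3C$. $\square$

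### Two lemmas for the lower bound

The first lemma is a simple form of the second moment bound for broken samples. Exact formulas for that model are due to Bai and Hsing (2005) and Jiao, Wu and Xu (2025). We need a version that allows $1+\psi$ to be negative.

**Lemma 1.** *Let $x_1,\dots,x_T,y_1,\dots,y_T$ be i.i.d. Let $\psi(x_1,y_1)$ be square integrable, with conditional mean zero given either argument. Let $L$ be the average of $\prod_{(i,j)\in M}\{1+\psi(x_i,y_j)\}$ over all matchings $M$ with $k$ edges between the $x$'s and the $y$'s. Then*

$$E(L-1)^2\le\sum_{h\ge1}(k\|\psi\|_2/T)^{2h}.$$

*Proof.* Expand the products. A given matching with $h$ edges receives the coefficient $\binom kh/\{\binom Th^2h!\}$. Terms with different vertex sets are orthogonal. Each of the $\binom Th^2$ vertex sets carries $h!$ products, each of norm $\|\psi\|_2^h$. The terms of order $h$ thus contribute at most $\{\binom kh/\binom Th\}^2\|\psi\|_2^{2h}\le(k\|\psi\|_2/T)^{2h}$. $\square$

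The second lemma is classical interpolation. The use of polynomial approximation to construct two close mixtures goes back at least to Lepski, Nemirovski and Spokoiny (1999).

**Lemma 2.** *Let $f$ take values in a complex Banach space. Suppose it is analytic near the disc $|z|\le\varrho$, where $\varrho\ge8$, and has norm at most $H$ on that disc. Let $0<z_0\le1$, $\ell\ge1$ and $|z|\le1$. The Lagrange weights $\alpha_i(z)$ for the nodes $iz_0/\ell$, $0\le i\le\ell$, sum to one and satisfy*

$$\sum_i|\alpha_i(z)|\le(4\mathrm e/z_0)^\ell,\qquad\Big\|f(z)-\sum_i\alpha_i(z)f(iz_0/\ell)\Big\|\le H(4/\varrho)^\ell .$$

*Proof.* We have $|\alpha_i(z)|\le(2\ell/z_0)^\ell/\{i!(\ell-i)!\}$. Summing and using $\ell!\ge(\ell/\mathrm e)^\ell$ gives the first bound. Hermite's contour formula bounds the remainder by $H\frac{\varrho}{\varrho-1}\big(\frac2{\varrho-1}\big)^{\ell+1}\le H(4/\varrho)^\ell$. $\square$

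### Proof of Theorem 3

For measures, $\|\cdot\|$ denotes the total variation norm, and $P^{n_1}$ denotes a product measure. It suffices to construct a mixture over $\mathcal P_0$ and a mixture over $\mathcal P_1(\beta,\delta)$ whose distance tends to zero.

Divide the variables into two sets of size $T=\lfloor p/2\rfloor$. Any leftover variable is an independent standard normal. All our laws are products over the pairs of a matching between the two sets. Placing matched variables next to each other verifies Assumption 3. Put $\lambda=m/T\asymp p^{-b}$.

**Part (i).** Under the null, both laws are $N(0,I_p)$. Under the alternative, choose a uniform matching with $m$ edges. Give its pairs correlation $\rho_1=\delta n/n_1$ in the first sample and $\rho_2=-\delta n/n_2$ in the second. Then $\rho_1-\rho_2=\delta$. The likelihood ratio $1+\psi$ of one pair of columns satisfies

$$1+\|\psi\|_2^2=(1-\rho_1^2)^{-n_1}(1-\rho_2^2)^{-n_2}=q^{2r+o(1)}.$$

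So $\lambda^2\|\psi\|_2^2\le q^{2r-b+o(1)}\to0$, and Lemma 1 applies.

**Parts (ii) and (iii).** Take $F_2=N(0,I_p)$ under both hypotheses, so that only the first sample matters.

In case (ii), fix $x<1/2$ with $0<x-(c-b)/(2c)<\epsilon$, and put

$$u=N^{-x},\qquad J=\frac{2c\log p}{\log N},\qquad\chi=b-c+2cx .$$

In case (iii), put $u=1/2$, $J=0$ and $\chi=b-c$. In both cases $0<\chi<b$ and

$$\lambda u^Jp^c\le Cp^{-\chi}.\tag{A.7}$$

Let $\eta=\chi/10$, $\varepsilon=c_1/N$ and $t=(c_2/\varepsilon)^{1/a}$. The small positive constants $c_1$ and $c_2$ are chosen below.

*Step 1: the signal law.* Let $\pi_0$ put mass $\varepsilon/2$ at each of $\pm\sqrt t$, and the remaining mass at 0. Let $P_0=\pi_0\otimes\pi_0$, and let $P_1$ be the law of $(Z,Z)$ with $Z\sim\pi_0$. For complex $w$, put $P_w=(1-w)P_0+wP_1$. A signal pair will have law $P_u$, whose covariance is $u\varepsilon t\asymp uN^{-c}$.

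The density of $P_1-P_0$ with respect to $P_0$ is $\phi(y,y')=\mathbb I(y=y')/\pi_0(y)-1$. It has conditional mean zero given either argument, and $\|\phi\|_2^2=2$. Expand

$$P_w^{n_1}=\sum_{j=0}^{n_1}w^j\Gamma_j,\qquad \Gamma_0=P_0^{n_1}.$$

The density of $\Gamma_j$ with respect to $\Gamma_0$ is the $j$th elementary symmetric polynomial in the $n_1$ values of $\phi$. These densities are orthogonal, with squared norms $\binom{n_1}j2^j$.

Let $\psi$ be the density of $\sum_{1\le j\le J}u^j\Gamma_j$. It has conditional mean zero given either column, and it vanishes in case (iii). In case (ii), put $\Lambda=Nu^2\log N\ge1$. Then

$$\|\psi\|_2^2\le\sum_{j\le J}\frac{(2n_1u^2)^j}{j!}\le\Lambda^J\exp(2n_1u^2/\Lambda)=p^{2c(1-2x)+o(1)}.$$

Therefore, in both cases,

$$\lambda\|\psi\|_2\le p^{-\chi+o(1)}\to0.\tag{A.8}$$

*Step 2: an analytic family of null laws.* Call a probability law on $\mathbb R^2$ *null* if it has mean zero, variances $\varepsilon t$, covariance zero, and $\nu$th absolute moments at most $3c_2$. The law $P_0$ is null.

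Put $R=\mathrm e^{1/(a\eta)}\ge16$ and $z_0=R^{1-a}/2$. Let $O$ be the point mass at the origin. Let $A_k^\pm$ be the law of $(tR^k)^{1/2}(\varsigma,\pm\varsigma)$, where $\varsigma$ is a uniform random sign. Define

$$H_z^\pm=\varepsilon(1-z)\sum_{k\ge0}(z/R)^k(A_k^\pm-O),$$

$$Q_{w,z}=O+z(P_w-O)+\frac{1-z-zw}2H_z^++\frac{1-z+zw}2H_z^- .$$

This family has three properties.

(a) For $0\le w\le1$ and $0\le z\le z_0$, the measure $Q_{w,z}$ is null. It has total mass one, and off the origin it is nonnegative with mass at most $3\varepsilon$. So it is a probability law, and its mean is zero by symmetry. The measure $H_z^\pm$ integrates each squared coordinate to $\varepsilon t$, and their product to $\pm\varepsilon t$. Hence the variances are $\varepsilon t$, and the covariance is $zw\varepsilon t-zw\varepsilon t=0$. The $\nu$th moments are at most $\varepsilon t^a\{1+\sum_k(zR^{a-1})^k\}\le3c_2$.

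(b) In total variation norm, $Q_{w,z}$ is analytic for $w\in\mathbb C$ and $|z|<R$, and $Q_{w,1}=P_w$. Thus the null family continues analytically to the signal law. This is possible because covariance is not continuous in total variation.

(c) For $|w|\le4\mathrm e^{1/\eta}$ and $|z|\le R/2$, we have $\|Q_{w,z}\|\le1+C\varepsilon$. Moreover, the null law $Q_*=Q_{1/2,z_0}$ satisfies $P_u\le(2/z_0)Q_*$ off the origin. Hence $\int(dP_u)^2/dQ_*\le1+C\varepsilon$.

The constants in (c) do not depend on $c_1$ or $c_2$. Choose $c_1$ so small that, on the region in (c),

$$\|Q_{w,z}^{n_1}\|\le p^\eta,\qquad\int\frac{(dP_u^{n_1})^2}{dQ_*^{n_1}}\le p^\eta.\tag{A.9}$$

*Step 3: representing the high-order terms by null laws.* Let $\ell=\lceil\eta\log p\rceil$, so that $R^\ell\asymp p^{1/a}$. Fix $|w|=1$.

Apply Lemma 2 first to $w\mapsto P_w^{n_1}$, with nodes $w_i=i/\ell$ and radius $4\mathrm e^{1/\eta}$. Then apply it to each function $z\mapsto Q_{w_i,z}^{n_1}$ at the point $z=1$, with nodes in $[0,z_0]$ and radius $R/2$. By (a), (b) and (A.9), this writes $P_w^{n_1}$ as a complex linear combination of a fixed finite list of null product laws, plus a remainder.

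The coefficients sum to one. Their absolute values sum to at most

$$(4\mathrm e)^\ell(8\mathrm eR^{a-1})^\ell\le Cp^{c+6\eta}.$$

The remainder has norm at most

$$p^{\eta-1}+p^\eta(4\mathrm e)^\ell(8/R)^\ell\le Cp^{c-1+6\eta}.$$

By Cauchy's formula, $\Gamma_j$ is the average of $w^{-j}P_w^{n_1}$ over $|w|=1$. For $j\ge1$ it therefore has a representation with the same bounds, whose coefficients sum to zero. Take real parts, and use $\sum_{j>J}u^j\le2u^J$ and (A.7). Separating positive and negative coefficients gives

$$\lambda\sum_{j>J}u^j\Gamma_j=\Xi^+-\Xi^-+\mathcal R,\qquad\|\mathcal R\|\le Cp^{-1-4\eta}.\tag{A.10}$$

Here $\Xi^+$ and $\Xi^-$ are nonnegative combinations of null product laws. They have the same total mass $\omega\le Cp^{-4\eta}$.

*Step 4: the two mixtures.* Define probability laws for a pair of columns by

$$G_0=(\tfrac12-\omega)\Gamma_0+\Xi^++\tfrac12Q_*^{n_1},$$

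$$G_1=(\tfrac12-\omega-\lambda)\Gamma_0+\lambda P_u^{n_1}+\Xi^-+\tfrac12Q_*^{n_1}.$$

All components of $G_0$ are null. Under $G_1$, a pair is a signal with probability $\lambda$ and is otherwise null. By (A.10),

$$G_1-\mathcal R=(\tfrac12-\omega)(1+\psi')\Gamma_0+\Xi^++\tfrac12Q_*^{n_1},\qquad\psi'=\frac{\lambda\psi}{1/2-\omega}.$$

For a signed measure $G$, let $\mathbb M(G)$ be the product of $G$ over the edges of a perfect matching, averaged over all $T!$ matchings. Then

$$\|\mathbb M(G_1)-\mathbb M(G_1-\mathcal R)\|\le(1+\|\mathcal R\|)^T-1\to0.$$

Next expand $\mathbb M(G_1-\mathcal R)$ and $\mathbb M(G_0)$ according to the edges that use the common component $\Xi^++Q_*^{n_1}/2$. The two expansions have the same nonnegative weights. Given those edges, the matching of the remaining variables is uniform. Lemma 1, applied to these remaining variables, and (A.8) give

$$\|\mathbb M(G_1-\mathcal R)-\mathbb M(G_0)\|\le\Big(\sum_{h\ge1}\|\psi'\|_2^{2h}\Big)^{1/2}\to0 .$$

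Hence $\|\mathbb M(G_1)-\mathbb M(G_0)\|\to0$.

*Step 5: exactly $m$ signals.* Under $\mathbb M(G_1)$, the number $k$ of signal pairs is binomial with mean $m$. Let $\mathbb M_k$ be the conditional law given $k$. Each of the other pairs has law

$$G'=(G_1-\lambda P_u^{n_1})/(1-\lambda)\ge Q_*^{n_1}/2.$$

Passing from $\mathbb M_k$ to $\mathbb M_{k+1}$ replaces a uniformly chosen one of these $T-k$ pairs by a signal. Condition on the matching and on the first $k$ signal positions. By (A.9), the resulting chi-square divergence is at most $2p^\eta/(T-k)$. Thus $\|\mathbb M_{k+1}-\mathbb M_k\|\le\{2p^\eta/(T-k)\}^{1/2}$. Since $E|k-m|\le\sqrt m$ and $\eta<b$,

$$\|\mathbb M(G_1)-\mathbb M_m\|\le C(mp^\eta/T)^{1/2}+2P(k>T/2)\to0 .$$

Consequently $\|\mathbb M_m-\mathbb M(G_0)\|\to0$.

*Step 6: membership in the classes.* Add independent $N(0,1-\varepsilon t)$ noise to every matched variable in the first sample. This is possible because $\varepsilon t\to0$, and it cannot increase total variation. All variances become one. By Minkowski's inequality, all $\nu$th moments are at most $\{3^{1/4}+(3c_2)^{1/\nu}\}^\nu$. Since $\nu<4$, this is at most $3\le K$ for small $c_2$.

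Every component of the null mixture now has $\Sigma_1=\Sigma_2=I_p$. Every component of the alternative mixture has exactly $m$ nonzero differences, each equal to $u\varepsilon t\asymp uN^{-c}$. In case (ii) this exceeds $N^{-d-\epsilon}$, by the choice of $x$. In case (iii) it is a constant multiple of $N^{-c}$. $\square$
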